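# Wholesale Pricing against a Buyers' Coalition: A Nearly Optimal Single-Level Formulation

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller posts unit prices that do not increase with the volume ordered, and a coordinator replies by forming the buyers' coalition of maximum surplus. Maximizing the seller's revenue is a bilevel problem with an NP-hard follower. We study it with known reservation prices, no production costs and free disposal of extra units. For bundles of at most $Q$ products, we give a single-level mixed-integer program of polynomial size whose optimal solution yields prices within a factor $3Q+6$ of the best revenue. The factor is $(1+o(1))Q$ as $Q$ grows. Conversely, for every sufficiently large fixed $Q$, approximation within $cQ/\log Q$ is $\Sigma_2^p$-hard, where $c>0$ is an absolute constant. Thus, unless the polynomial hierarchy collapses, no polynomial-time algorithm with an exact mixed-integer solver as an oracle improves on our guarantee by more than a factor $O(\log Q)$.

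**Keywords:** Coalition formation, Bilevel pricing, MIP, Polynomial hierarchy

## 1. Introduction

Group-buying platforms pool small orders to reach a supplier's volume discounts. When buyers want bundles, deciding who buys what is the Combinatorial Coalition Formation (CCF) problem [21]. Dávila-Gálvez, Labbé, Marianov, Ordóñez and Semet [11] give mixed-integer programs (MIPs) for it and prove that it is NP-hard even with singleton bundles.

CCF takes the discounts as given, although a seller chooses them. The conclusions of [11] therefore propose a Stackelberg game in which the firm selects the price functions and the coalition responds. The usual route to a single-level model replaces the follower by its linear programming optimality conditions. This route is closed here, because the discounts make the follower's problem nonconvex.

We ask how much revenue must be given up to obtain a single-level model anyway. Under the assumptions stated in the abstract, the answer is governed by the bundle size $Q$, and we determine it up to a factor $O(\log Q)$.

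### 1.1. Related work

Bilevel pricing goes back to the toll-setting model of [20]. For a single follower, charging the same price for all items gives a factor logarithmic in the number of items [4, 8]. Applied to fixed fees, this also gives a logarithmic factor for our problem. Lower bounds for general followers appear in [7]. For independent single-minded buyers and constant unit prices, [3] obtains a factor $O(Q)$ by selecting products at random. Two-part tariffs and all-units discounts are studied in [22, 19].

Exact pricing against an NP-hard follower is $\Sigma_2^p$-complete in broad classes of models [15, 25]. This does not settle approximability: one $\Sigma_2^p$-hard bilevel knapsack problem has an approximation scheme [9]. Gap problems at the second level of the hierarchy are studied in [17].

Our proofs use several earlier ideas. The formulation certifies the follower's choice by personal (Lindahl) prices. Its analysis combines price scaling, as in [4, 10], with the Margulis–Russo derivative formula. The reduction uses geometric scales as in [12], assignment testers [5, 13], the 2-to-1 Games Theorem [14, 18], and a pairwise independent test of the kind introduced in [23, 1]. Extracting unique constraints from 2-to-1 constraints is also the theme of [6].

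### 1.2. Our contribution

Assume known reservation prices, no production costs, free disposal and bundles of at most $Q$ products.

- A compact single-level MIP computes two-part tariffs within a factor $3Q+6$ of the best price functions (Theorem 2). The factor does not depend on the numbers of buyers, products or bundles. For singleton bundles it is $3.15$, even without free disposal (Proposition 3).
- For large fixed $Q$, approximation within $cQ/\log Q$ is $\Sigma_2^p$-hard (Theorem 1). This limits every method that solves polynomially many MIPs of polynomial size, including decomposition methods.
- The solver is needed: even for singleton bundles, approximating the optimal revenue within any constant is NP-hard (Proposition 4).

Our seller prices every product and may withdraw any of them, so a reduction has no fixed-price items with which to constrain the follower. We instead control how many alternatives the buyers retain under every possible assortment.

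### 1.3. Outline of paper

Section 2 defines the problem, states its complexity and gives the formulation. Section 3 proves the guarantee. Section 4 constructs the hard instances, and Section 5 concludes.

## 2. Problem definition and formulations

### 2.1. Problem description

Let $\mathcal K$ be the set of products and $\mathcal J$ the set of buyers. Buyer $j$ has an explicit list $\mathcal B_j$ of bundles $b\subseteq\mathcal K$ with $|b|\le Q$, and rational reservation prices $r_j(b)\in[0,U]$. Each list contains the empty bundle, with $r_j(\emptyset)=0$.

For each product $k$, the seller chooses a non-increasing unit price $p_k(z)\ge0$, $1\le z\le|\mathcal J|$, or withdraws the product by setting a prohibitive price, written $\infty$. The total charge is $T_k(z)=zp_k(z)$, with $T_k(0)=0$.

We assume **free disposal**: the coordinator may order extra units and discard them. This replaces $T_k(z)$ by $\min_{z'\ge z}T_k(z')$, whose unit price is again non-increasing. We therefore take every $T_k$ to be non-decreasing.

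The coordinator assigns a bundle $b_j\in\mathcal B_j$ to each buyer. With $z_k=|\{j:k\in b_j\}|$, it maximizes the surplus $V-R$, where

$$V=\sum_j r_j(b_j),\qquad R=\sum_kT_k(z_k).$$

This is CCF. The *Seller's Problem* (SP) is to maximize $R$, and OPT denotes its value. Ties favor the seller. Multiplying all prices by $1-\varepsilon$ secures a fraction $1-\varepsilon$ of the revenue under any tie-breaking rule.

For a vector $q\in[0,\infty]^{\mathcal K}$ of constant unit prices, write $q(b)=\sum_{k\in b}q_k$ and

$$u_j(q)=\max_{b\in\mathcal B_j}\{r_j(b)-q(b)\}.$$

A maximizer is a *demanded* bundle. The vector $q|S$ equals $q$ on $S$ and $\infty$ elsewhere. Throughout, $\log$ is in base 2.

#### 2.1.1. Example

Buyer $a$ would pay 6 for either $g_1$ or $g_2$, buyer $b$ would pay 4 for $g_1$, and buyer $c$ would pay 1 for $g_2$. Constant unit prices earn at most 8. Withdrawing $g_2$ and posting $p_1(z)=10/z$ earns 10. The seller gains both from the pooling of payments and from removing an alternative.

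#### 2.1.2. Computational complexity of SP

Given price functions and an optimal response, let $\bar p_k=p_k(z_k)$ if $z_k>0$, and $\bar p_k=\infty$ otherwise. Then $R=\sum_j\bar p(b_j)$. For a product that is sold, the two monotonicity conditions give

$$T_k(z)\le\bar p_k\max\{z,z_k\}\le T_k(z_k)+\bar p_kz\qquad(z\ge1).\tag{1}$$

**Proposition 1.** *SP has an optimal solution in which each offered product has one unit price and a minimum billed quantity. Deciding whether OPT reaches a given rational number belongs to $\Sigma_2^p$.*

*Proof.* Withdraw the unsold products and replace every other $T_k$ by the middle term of (1). No assignment becomes cheaper and the chosen one keeps its cost, so it remains optimal. For a fixed assignment, the unit prices for which it is optimal under such contracts form a polytope whose inequalities have polynomial encoding length. Revenue is linear on this polytope, so a vertex of polynomial size is optimal. Guess the assignment and the vertex, and check all competing assignments with a universal quantifier. □

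**Theorem 1.** *For every sufficiently large fixed $Q$, it is $\Sigma_2^p$-hard to distinguish instances of SP with $\mathrm{OPT}\ge1/32$ from instances with $\mathrm{OPT}\le150(\log Q)/Q$.*

The proof is in Section 4. An NP oracle can solve MIPs and evaluate the revenue of given rational price functions. Hence a polynomial-time algorithm with a MIP oracle and a factor below $Q/(4800\log Q)$ would imply $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$.

Both of our main theorems rest on the following inequality.

**Lemma 1.** *For any price functions, any optimal response and any $S\subseteq\mathcal K$,*

$$\sum_ju_j(\bar p|S)\le V-R+\sum_{k\in S}T_k(z_k).$$

*Proof.* Give each buyer a bundle demanded at $\bar p|S$. By (1), this assignment has surplus at least $\sum_ju_j(\bar p|S)-\sum_{k\in S}T_k(z_k)$. Its surplus is at most $V-R$. □

### 2.2. Two-part tariff formulation

The binary variable $y_{jb}$ indicates that buyer $j$ receives $b$. Product $k$ has a common unit price $q_k$. Buyer $j$ may also bear a surcharge $s_{jk}$ on a product she receives, and $w_j$ is her utility.

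$$
\begin{aligned}
\text{(TPT)}\quad\max\ &\sum_j\Big(\sum_{b\in\mathcal B_j}r_j(b)y_{jb}-w_j\Big)\\
\text{s.t. }&\sum_{b\in\mathcal B_j}y_{jb}=1&&j\in\mathcal J,\\
&0\le s_{jk}\le U\sum_{b\in\mathcal B_j:\,k\in b}y_{jb}&&j\in\mathcal J,\ k\in\mathcal K,\\
&0\le w_j-r_j(b)+\sum_{k\in b}(q_k+s_{jk})\le(2Q+1)U(1-y_{jb})&&j\in\mathcal J,\ b\in\mathcal B_j,\\
&0\le q_k\le U,\quad y_{jb}\in\{0,1\}.
\end{aligned}
$$

The third family says that each buyer receives a best bundle at her personal prices $q_k+s_{jk}$. Let $Z$ be the optimal value. The surcharges serve only as a certificate, and the posted prices are anonymous.

**Proposition 2.** *Given a feasible solution of (TPT), put $F_k=\sum_js_{jk}$. The price functions $p_k(z)=q_k+F_k/z$ earn at least its objective value. In particular, $Z\le\mathrm{OPT}$.*

*Proof.* These functions satisfy both monotonicity conditions. Any assignment $(b'_j)$ costs at least $\sum_j\sum_{k\in b'_j}(q_k+s_{jk})$, so its surplus is at most $\sum_jw_j$. For the assignment $y$ both bounds are equalities, because $s_{jk}>0$ only if $j$ receives $k$. Thus $y$ is an optimal response, and its payment is the objective value. □

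## 3. Solution method

The method is to solve (TPT) once and post the prices of Proposition 2. To analyze it, define

$$\Delta_{jk}(q)=u_j(q)-u_j(q|\mathcal K\setminus\{k\}),\qquad\Delta_j(q)=\max_k\Delta_{jk}(q).$$

If $\Delta_{jk}(q)>0$, then $k$ belongs to every bundle demanded by $j$. Hence $\sum_k\Delta_{jk}(q)\le Q\Delta_j(q)$.

**Lemma 2.** *For every $q\in[0,\infty]^{\mathcal K}$ and all bundles $b'_j$ demanded at $q$, we have $Z\ge\sum_j\big(q(b'_j)+\Delta_j(q)\big)$.*

*Proof.* Assign $b'_j$ to $j$, and put the surcharge $\Delta_j(q)\le U$ on one product attaining the maximum. All bundles containing that product lose $\Delta_j(q)$, and all others already have utility at most $u_j(q)-\Delta_j(q)$. So $b'_j$ remains best. Now lower to $U$ every $q_k$ above $U$. This does not affect $b'_j$, and the affected bundles still have utility at most 0. The result is feasible for (TPT) and has the stated value. □

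**Theorem 2.** *For all $\sigma,\lambda>0$ with $\sigma+\lambda<1$,*

$$Z\le\mathrm{OPT}\le\frac{Q\ln(1/\sigma)+\ln(1/\lambda)}{1-\sigma-\lambda}\,Z.$$

*In particular, $\mathrm{OPT}\le(3Q+6)Z$, and $\mathrm{OPT}\le(1+o(1))QZ$ as $Q\to\infty$.*

*Proof.* Take an optimal solution of SP, so that $R=\mathrm{OPT}$. Let $S_\sigma$ contain each product independently with probability $\sigma$, and put

$$G(\sigma,\lambda)=\mathbb E\sum_ju_j(\lambda\bar p|S_\sigma).$$

We show that $G$ falls substantially from $(1,\lambda)$ to $(\sigma,1)$, and that $Z$ bounds its rate of change.

- *Endpoints.* Each buyer can keep $b_j$, so $G(1,\lambda)\ge V-\lambda R$. Averaging Lemma 1 gives $G(\sigma,1)\le V-(1-\sigma)R$.

- *Raising prices.* The function $G(1,\cdot)$ is continuous and piecewise linear. Its slope at $\lambda$ is $-\sum_j\bar p(b'_j)$, for bundles $b'_j$ demanded at $\lambda\bar p$. By Lemma 2, the slope is at least $-Z/\lambda$. Therefore
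$$G(1,\lambda)-G(1,1)\le Z\ln(1/\lambda).\tag{2}$$

- *Withdrawing products.* For any set function $f$, multilinearity gives
$$\frac{d}{d\sigma}\mathbb Ef(S_\sigma)=\frac1\sigma\sum_k\mathbb E\big[f(S_\sigma)-f(S_\sigma\setminus\{k\})\big].\tag{3}$$
So the derivative of $G(\cdot,1)$ is $\sigma^{-1}\mathbb E\sum_{j,k}\Delta_{jk}(\bar p|S_\sigma)$, which is at most $QZ/\sigma$ by Lemma 2. Therefore $G(1,1)-G(\sigma,1)\le QZ\ln(1/\sigma)$.

Together these give $(1-\sigma-\lambda)R\le Z\ln(1/\lambda)+QZ\ln(1/\sigma)$. For the last two claims, take $(\sigma,\lambda)=(1/2,1/4)$ and $(1-Q^{-1/2},1/Q)$. □

*Remark.* Suppose every function $S\mapsto u_j(q|S)$ is submodular, as it is for gross substitutes [2]. Then withdrawing several products costs a buyer at least the sum of their $\Delta_{jk}$, so Lemma 2 can impose all these surcharges together. The theorem then holds with 1 in place of $Q$, whatever the bundle size.

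**Proposition 3.** *If $Q=1$, no non-increasing price functions earn more than $3.15Z$, even when disposal is forbidden.*

*Proof.* Each additional unit of a sold product $k$ costs at most $\bar p_k$ on average. So unserved buyers have $u_j(\bar p)=0$. For a sold product $k$, move its buyers to bundles demanded at $\bar p|\mathcal K\setminus\{k\}$. No other volume decreases, so optimality of the response gives

$$\sum_{j:\,b_j=\{k\}}u_j(\bar p|\mathcal K\setminus\{k\})\le\sum_{j:\,b_j=\{k\}}\big(r_j(b_j)-\bar p_k\big).$$

Summing over $k$ and using Lemma 2 yields $G(1,1)\le V-R+Z$. Neither (2) nor the bound $G(1,\lambda)\ge V-\lambda R$ uses disposal. Hence $(1-\lambda)R\le(1+\ln(1/\lambda))Z$. Take $\lambda=0.32$. □

## 4. Hard instances

### 4.1. Markets with redundant lists

A *type* is a list of nonempty bundles. A set $S$ of products *covers* a type if it contains one of its bundles. For a finite multiset $\mathcal T$ of types, let $\mathrm{Cov}(S)$ be the fraction covered by $S$.

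Given an integer $D$, the market $(\mathcal T,D)$ has $2^t$ buyers of each type at each scale $t=1,\dots,D$. They have reservation price $\rho_t=2^{-t}/(D|\mathcal T|)$ for every bundle of their type. The largest value obtainable with the products in $S$ is thus $\mathrm{Cov}(S)$.

Call $\mathcal T$ *$\varepsilon$-redundant* if, for every chain $S_1\supseteq\dots\supseteq S_D$, there is a random set $X$ containing each product with probability $1/2$ such that

$$\mathbb E\big[\mathrm{Cov}(S_t)-\mathrm{Cov}(S_t\cap X)\big]\le\varepsilon\quad\text{for all }t.$$

**Lemma 3.** *If $\mathcal T$ is $\varepsilon$-redundant, then $\mathrm{OPT}\le4\varepsilon+4(\log(QD)+4)/D$.*

*Proof.* Take an optimal solution and the chain $S_t=\{k:\bar p_k\le\rho_t/(QD)\}$. Averaging Lemma 1 over $X$ gives

$$R/2\le\mathbb E\sum_j\big[r_j(b_j)-u_j(\bar p|X)\big].$$

For each type, let $a$ be the least price $\bar p(b)$ of its bundles. A buyer with $\rho_t<a/4$ contributes at most $\bar p(b_j)/4$, so all such buyers contribute at most $R/4$.

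The buyers of one type at any other scale contribute at most $1/(D|\mathcal T|)$ together. At most $\log(QD)+3$ scales satisfy $a/4\le\rho_t<QDa$. If $\rho_t\ge QDa$, then $S_t$ covers the type. If $S_t\cap X$ also covers it, each of these buyers has $u_j(\bar p|X)\ge\rho_t(1-1/D)$, and their contribution is at most $1/(D^2|\mathcal T|)$. Summing,

$$R/2\le R/4+(\log(QD)+3)/D+1/D+\varepsilon.\qquad\square$$

**Proposition 4.** *For $Q=1$, approximating OPT within any constant is NP-hard.*

*Proof.* Given nonempty sets of size at most $e_0$, Unique Coverage asks for the largest fraction $\mathrm{UC}$ of them that one set $S$ can meet exactly once. For constant $e_0$, it is NP-hard to approximate within $\Omega(\log e_0)$ [16].

Regard elements as products and sets as types. Lemma 2 with $q=0|S$ gives $\mathrm{OPT}\ge\mathrm{UC}$. If $X$ keeps products independently, (3) shows that the types are $(\mathrm{UC}\ln2)$-redundant. Sampling with probability $1/e_0$ gives $\mathrm{UC}\ge1/(3e_0)$. For a sufficiently large constant $D$, Lemma 3 therefore gives $\mathrm{OPT}\le7\,\mathrm{UC}$. □

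### 4.2. Two results on proof checking

**Fact A** (2-to-1 Games Theorem [14, 18]). *For every $\delta_0>0$ there are finite sets $A,Y$ and a polynomial-time reduction from 3-SAT with the following output: a bipartite graph of centers and leaves, a rational probability distribution on its edges, and for each edge a map $\pi:A\to Y$ under which each element has at most two preimages. A labeling of centers by $A$ and leaves by $Y$ satisfies an edge if $\pi$ maps the label of its center to that of its leaf. For a satisfiable formula, some labeling satisfies weight at least $1-\delta_0$. Otherwise, none satisfies more than $\delta_0$.*

**Fact B** (assignment testers [5, 13]). *For every $\varepsilon>0$ there are $\kappa>0$ and a polynomial-time algorithm that turns a Boolean circuit into a list of constraints of constant arity on its inputs and auxiliary Boolean variables. Every accepted input extends to an assignment satisfying all constraints. If an assignment violates less than a fraction $\kappa$ of them, its input part is within relative Hamming distance $\varepsilon$ of an accepted input.*

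Let $Q\ge17$, and let $d$ be the largest power of two below $Q$. Thus $d\ge16$ and $Q/2\le d\le Q-1$. Fix the constants

$$L=d/2,\qquad M=2^{6d},\qquad\theta=2^{-d},\qquad\delta=2^{-4d}d^{-3}.$$

A *star* is a tuple $((v_1,\pi_1),\dots,(v_d,\pi_d))$ of leaves and maps as in Fact A. A labeling $\psi$ of the leaves *satisfies* it if some $a\in A$ has $\pi_i(a)=\psi(v_i)$ for all $i$.

**Lemma 4.** *A 3-CNF formula can be mapped in polynomial time to a list of stars, indexed by $h=1,\dots,H$, with the following properties.*

*(a) If the formula is satisfiable, some labeling satisfies a fraction at least $1-\delta$ of the stars.*

*(b) Otherwise, for all $i\ne i'$ and all nonnegative functions $\mu_v$ on $Y$ of total mass at most 1,*

$$\mathbb E_h\sum_{a\in A}\mu_{v_i}(\pi_i(a))\,\mu_{v_{i'}}(\pi_{i'}(a))\le\delta.$$

*Proof.* Use Fact A with $\delta_0=\delta/(d+4)$. Draw a center from its marginal distribution, and then $d$ independent incident edges. In case (a), this star fails with probability at most $d\delta_0$.

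In case (b), we may increase each $\mu_v$ to a probability distribution. Label each leaf $v$ according to $\mu_v$. Independently, let each center draw an incident edge with leaf $v'$, a label from $\mu_{v'}$, and a uniform preimage of that label if one exists. The expected satisfied weight is at least half the expectation in (b), which is therefore at most $2\delta_0$.

There are polynomially many stars. For any sufficiently large polynomial $H$, we can round their probabilities to multiples of $1/H$ within total variation distance $\delta_0$. The sum in (b) never exceeds 2, so both claims follow. □

### 4.3. Instances: description

We reduce from the following $\Sigma_2^p$-complete problem [24].

- *Instance:* A 3-CNF formula $\varphi(x,x')$.
- *Question:* Is there an $x$ for which $\varphi(x,\cdot)$ is unsatisfiable?

The seller will select $x$ through the products she offers. A satisfying $x'$ will let the coalition drop half of them at little loss.

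**Tests and views.** Apply Lemma 4 to $\varphi(x,\cdot)$, padding so that the leaf set and $H\ge|x|$ do not depend on $x$. A star has a description of $O(\log|\varphi|)$ bits. Encode it with the Hadamard code, so that distinct stars give blocks of polynomial length that differ in half their positions. Build a circuit that takes $x$ and $H$ blocks, and accepts exactly when the blocks encode the star list of $\varphi(x,\cdot)$. Apply Fact B with $\varepsilon=1/d$, and fix a constant $g$ with $(1-\kappa)^g<1/d$.

A *test* consists of an index $h$ and an ordered $g$-tuple of constraints. A *view* of the test assigns the variables of block $h$ and of these constraints, in such a way that the block encodes some star and the constraints hold. Views of different tests are distinct objects. Two views *conflict* if they disagree on a variable. In particular, distinct views of one test conflict.

**Products.** There are two kinds:

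- a *selector* $(\omega,\eta)$ for each view $\omega$ and each $\eta\in\{0,1\}^M$;
- a *code product* $(v,\xi)$ for each leaf $v$ and each $\xi\in\{0,1\}^{Y\times[M]}$.

**Main bundles.** Given a star, generate strings $\eta,\xi_1,\dots,\xi_d$ by performing the following steps independently for each *layer* $m\in[M]$.

1. Mark each $a\in A$ independently with probability $1/(2d)$. A marked $a$ is *active* if no other marked $a'$ has $\pi_i(a')=\pi_i(a)$ for any $i$.
2. For each active $a$, set the $d$ bits $\xi_i(\pi_i(a),m)$, $i=1,\dots,d$, to the value table of an independent uniform affine function $\mathbb F_2^{\log d}\to\mathbb F_2$. Distinct active labels use disjoint bits.
3. Choose all other bits of the layer, including $\eta(m)$, independently and uniformly.
4. Resample each bit $\xi_i(y,m)$ independently with probability $1/(2d)$.

These choices are a function of the star and a uniform *seed* of constant length, with a separate part for each layer. A seed and a view $\omega$ determine the *main bundle*

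$$\{(\omega,\eta),(v_1,\xi_1),\dots,(v_d,\xi_d)\},$$

computed from the star in $\omega$. The string $\eta$ depends only on the seed.

**Conflict bundles.** A pair $(\eta,\eta')$ of strings in $\{0,1\}^M$ determines the *conflict bundles* $\{(\omega,\eta),(\omega',\eta')\}$, one for each ordered pair of conflicting views of any tests.

**Types.** Draw a test, $\ell\in\{1,\dots,L\}$ and $\ell'\in\{3d+1,\dots,3d+L\}$, all uniformly. Draw $2^\ell$ seeds and $2^{\ell'}$ pairs $(\eta,\eta')$, uniformly and independently. The type lists the main bundles of its seeds for all views of its test, and all conflict bundles of its pairs.

Apart from the test, this experiment uses a constant number of random bits. Its outcomes form a multiset $\mathcal T$ of polynomial size. Each list has polynomial length, and each bundle has at most $d+1\le Q$ products. The reduction outputs the market $(\mathcal T,d)$.

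### 4.4. Revenue when the answer is yes

Fix $x$ with $\varphi(x,\cdot)$ unsatisfiable, and consider its star list. For a set $S$ of products, let $f_v$ be the indicator of $\{\xi:(v,\xi)\in S\}$, and let $\bar f_v$ be its mean. Let $P_h$ be the probability that the $d$ code products generated for star $h$ all lie in $S$.

**Lemma 5.** $\mathbb E_h\big|P_h-\prod_i\bar f_{v_i}\big|\le2^{-d}$.

*Proof.* Let $g_v(\xi)\in[0,1]$ be the expectation of $f_v$ after Step 4 is applied to $\xi$. Then $P_h=\mathbb E\prod_ig_{v_i}(\xi_i)$, with the strings generated by Steps 1–3. In terms of the Fourier coefficients of $f_v$, the influence of coordinate $(y,m)$ on $g_v$ is

$$I_v(y,m)=\sum_{C\ni(y,m)}\Big(1-\frac1{2d}\Big)^{2|C|}\hat f_v(C)^2.$$

Put $I_v(y)=\sum_mI_v(y,m)$. By Parseval's identity, $\sum_yI_v(y)\le\max_{t\ge0}te^{-t/d}\le d$.

Fix $h$ and condition on the marks. Each active pair $(a,m)$ controls a group of $d$ uniform, pairwise independent bits, one in each string. Replace these groups, one at a time, by fully independent bits. At every stage the strings are uniform and pairwise independent. At the end, the expectation is $\prod_i\bar f_{v_i}$.

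Consider one replacement. Write $g_{v_i}=A_i+s_iB_i$, where $s_i\in\{-1,1\}$ represents the bit of the group in $\xi_i$. Here $A_i$ and $B_i$ depend only on the other bits of $\xi_i$, both are at most 1 in absolute value, and $\|B_i\|_2^2=I_{v_i}(\pi_i(a),m)$.

Expand the product according to the set $C\subseteq[d]$ of indices contributing $s_iB_i$. Terms with $|C|\le2$ keep their expectation. For every larger $C$, fix three distinct members $i,i',i''$. The expectation of its term changes by at most

$$\mathbb E|B_iB_{i'}B_{i''}|\le\|B_iB_{i'}\|_2\|B_{i''}\|_2=\|B_i\|_2\|B_{i'}\|_2\|B_{i''}\|_2,$$

where the equality uses pairwise independence. Distinct groups use distinct coordinates of $\xi_{i''}$. By Cauchy–Schwarz, the sum of these bounds over all groups is at most

$$\sqrt d\,\Big(\sum_{a\in A}I_{v_i}(\pi_i(a))\,I_{v_{i'}}(\pi_{i'}(a))\Big)^{1/2}.$$

Apply Lemma 4(b) with $\mu_v=I_v/d$, and then Jensen's inequality. The average of this expression over $h$ is at most $d^{3/2}\sqrt\delta=2^{-2d}$. There are at most $2^d$ sets $C$. □

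**Lemma 6.** *If the answer is yes, then $\mathrm{OPT}\ge1/32$.*

*Proof.* Extend $x$ and its encoded star list to an assignment satisfying all constraints. Offer for free the selectors whose views agree with this assignment, and withdraw the other selectors. Each test retains exactly one view, and no conflict bundle is available.

Let $\nu_v$ be the fraction of the $dH$ positions in the star list occupied by leaf $v$. Offer every code product $(v,\xi)$ for the fixed fee $\nu_v2^{-|Y|M}/4$, with no charge per unit. The fees sum to $1/4$ and every type is covered, so the coordinator can obtain a surplus of at least $3/4$.

Suppose it buys a set $S$ with total fee at most $1/32$. Then $\mathbb E_h\frac1d\sum_i\bar f_{v_i}\le1/8$. By Markov's inequality, at least three quarters of the stars have $\frac1d\sum_i\bar f_{v_i}\le1/2$, and hence $\prod_i\bar f_{v_i}\le2^{-d}$. A type has at most $2^L$ seeds, so Lemma 5 gives

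$$\mathrm{Cov}(S)\le\tfrac14+2^L(2^{-d}+2^{-d})\le\tfrac12.$$

Such a response is not optimal. □

### 4.5. Revenue when the answer is no

The random list lengths ensure that, under any assortment, few buyers have only a small number of available bundles. In the next lemma, an *option* means either a seed or a pair $(\eta,\eta')$. In both cases it consists of $M$ independent, identically distributed layers.

**Lemma 7.** *For $\beta\in\{0,1\}$, let $E_{m,\beta}$ be the event that layer $m$ of an option lies in a fixed set of probability $c_\beta\ge c$, where $c\ge1/(32d^2)$. Let $W$ be any set of options, and let $0\le\ell_0\le3d$. Draw $m$, $\beta$ and $\ell\in\{\ell_0+1,\dots,\ell_0+L\}$ uniformly, and then $2^\ell$ independent options. The probability that some option lies in $W$ but none lies in $W\cap E_{m,\beta}$ is at most $(\log(1/c)+6)/L$.*

*Proof.* Let $\alpha=\Pr(W)$. If $\alpha\le2^{-\ell_0-L}/L$, a union bound suffices. Otherwise, fix $\beta$. The functions $\mathbf 1_{E_{m,\beta}}-c_\beta$ are orthogonal, with squared norms at most $c_\beta$. Bessel's inequality gives

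$$\sum_m\big(\Pr(W\cap E_{m,\beta})-c_\beta\alpha\big)^2\le c_\beta\alpha.$$

So at most $4/(c\alpha)\le M/L$ layers have $\Pr(W\cap E_{m,\beta})<c\alpha/2$.

For any other layer, and $N=2^\ell$, the probability in question is at most $\min\{N\alpha,e^{-Nc\alpha/2}\}$. Sum this over all powers of two. Terms with $N\alpha\le1$ total at most 2. At most $\log(1/c)+2$ terms have $1<N\alpha\le2/c$, and each is at most 1. The remaining terms total less than 1. Divide by $L$, and add $1/L$ for the exceptional layers. □

**Lemma 8.** *If the answer is no, then $\mathcal T$ is $(15\log d)/d$-redundant.*

*Proof.* For a set $S$, let $\Gamma(S)$ be the set of pairs $(\eta,\eta')$ having a conflict bundle inside $S$. Call $S$ *consistent* if $\Gamma(S)$ has density below $\theta^2$. Fix a chain. We construct a labeling $\psi$, use it to define $X$, and bound the loss.

*The labeling.* If no member of the chain is consistent, take any $\psi$. Otherwise, let $S^*$ be the largest consistent member. For a view $\omega$, put $N_\omega=\{\eta:(\omega,\eta)\in S^*\}$. Call $\omega$ *heavy* if $N_\omega$ has density at least $\theta$, and *light* otherwise. We need three facts.

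(i) Heavy views do not conflict, since otherwise $N_\omega\times N_{\omega'}\subseteq\Gamma(S^*)$. In particular, each test has at most one heavy view.

(ii) For each test, the union of the sets $N_\omega$ over its light views has density below $3\theta$. Otherwise, collect light views until their union has density in $[\theta,2\theta)$. The remaining light views have a union of density at least $\theta$, and the product of the two unions lies in $\Gamma(S^*)$.

(iii) Some labeling $\psi$ makes at most a fraction $5/d$ of the tests *bad*, where a bad test has a heavy view whose star $\psi$ does not satisfy.

Fact (iii) is immediate if less than a fraction $1/d$ of the tests have a heavy view. Otherwise, use (i) to extend all heavy views to one assignment. If it satisfies a fraction $s$ of the constraints, then $s^g\ge1/d$, so $s>1-\kappa$. By Fact B, its input part is within distance $1/d$ of some $x$ followed by the encoded star list of $\varphi(x,\cdot)$. The blocks form at least half of the input, and distinct codewords differ in half their positions. Hence at most $4H/d$ blocks of the assignment encode a star different from the corresponding one in that list. Since the answer is no, $\varphi(x,\cdot)$ is satisfiable. The labeling of Lemma 4(a) then makes at most a fraction $4/d+\delta\le5/d$ of the tests bad.

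*The random set.* Draw $m\in[M]$ and $\beta\in\{0,1\}$ uniformly, and put

$$X=\{(\omega,\eta):\eta(m)=\beta\}\cup\{(v,\xi):\xi(\psi(v),m)=\beta\}.$$

Every product lies in $X$ with probability $1/2$.

*The loss.* Fix $S$ in the chain, and call a random type *lost* if $S$ covers it but $S\cap X$ does not. Apply Lemma 7 with $W=\Gamma(S)$, the event $\eta(m)=\eta'(m)=\beta$, and $c=1/4$. The probability that the type has a conflict bundle in $S$ but none in $S\cap X$ is at most $16/d$.

If $S$ is not consistent, the type has a conflict bundle in $S$ except with probability $\exp(-2^{3d}\theta^2)\le1/d$. It is thus lost with probability at most $17/d$.

If $S$ is consistent, then $S\subseteq S^*$. The test is bad with probability at most $5/d$. By (ii), a main bundle with a light view lies in $S$ with probability at most $3\theta2^L\le1/d$. It remains to consider a test whose heavy view $\omega$ has a star satisfied by $\psi$, say through $a\in A$. In a given layer:

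- $a$ is active with probability at least $1/(4d)$, because at most $d$ other labels share an image with it;
- its affine function is the constant $\beta$ with probability $1/(2d)$;
- none of its $d$ bits is resampled with probability at least $1/2$;
- $\eta(m)=\beta$ with probability $1/2$.

These events are independent, and together they place the main bundle of $\omega$ inside $X$. Apply Lemma 7 with $c=1/(32d^2)$, taking for $W$ the seeds whose main bundle for $\omega$ lies in $S$. This last source of loss has probability at most $(4\log d+22)/d$. The total is at most

$$\frac{16+5+1+4\log d+22}{d}\le\frac{15\log d}{d}.\qquad\square$$

*Proof of Theorem 1.* If the answer is yes, Lemma 6 applies. If it is no, combine Lemma 8 with Lemma 3, using $D=d$ and the bundle size bound $d+1$:

$$\mathrm{OPT}\le\frac{60\log d+4(2\log d+5)}d\le\frac{73\log d}d\le\frac{150\log Q}Q.\qquad\square$$

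## 5. Conclusions

We have studied the seller's game proposed in [11], with known reservation prices, no production costs and free disposal. One compact MIP, producing a fee and a unit price for each product, loses a factor $O(Q)$ in markets of any size. For large fixed $Q$, every polynomial-time method with a MIP oracle loses $\Omega(Q/\log Q)$ unless the polynomial hierarchy collapses.

The logarithmic gap between these bounds remains open. The lower bound says nothing about small $Q$, and we have not tested (TPT) numerically. Production costs, and the absence of free disposal when $Q\ge2$, also require further work: a deviation can then incur losses that Lemma 1 does not control.
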